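\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\renewcommand{\P}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\E}[1]{\mathbf{E}\left[#1\right]}
\newcommand{\Fb}{\overline{F}}

\title{SPLIT Revisited: A short proof of strong tail optimality\\
for regularly varying job sizes at load below $(n-1)/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the M/G/$n$ queue with regularly varying job sizes of index $\alpha>1$ and load $\rho<\frac{n-1}{n}$. Li, Harchol-Balter and Scheller-Wolf proved that under their policy SPLIT the response time $T$ and the job size $S$ satisfy $\P{T>t}\sim\P{S>t}$, so that SPLIT is strongly tail optimal.

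We give a short, elementary proof of this theorem under the same hypotheses. Counting the work done in one time window and applying a Chernoff bound shows that a job of size $x$ stays longer than $t$ with probability at most $Ke^{-\gamma t/x}$, where $K$ and $\gamma$ depend only on $n$ and $\rho$. A sufficiently large job is delayed by at most one residual service time. Dominated convergence then gives the theorem. The proof uses no auxiliary queue, no single-server tail result, and no estimate for heavy-tailed random walks.
\end{abstract}

\section{Introduction}

A job cannot leave a queue before it has received all of its service, so no scheduling policy has a response time tail below the job size tail. With several servers and heavy-tailed job sizes, this trivial bound can be asymptotically attained. Li, Harchol-Balter and Scheller-Wolf~\cite{split} attain it with SPLIT, a policy that runs Shortest Remaining Processing Time (SRPT) on $n-1$ servers and non-preemptive Largest Job First (LJF) on the last one. This paper gives a simpler proof of their theorem.

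We recall the notion of optimality in Section~\ref{sec:def}, outline the existing proof in Section~\ref{sec:existing}, and explain how ours differs in Section~\ref{sec:intuition}.

\subsection{Definition of tail optimality}
\label{sec:def}

Write $T^\pi$ for the steady-state response time under policy $\pi$. The policy is \emph{weakly tail optimal} if
\[
\sup_{\pi'}\ \limsup_{t\to\infty}\frac{\P{T^\pi>t}}{\P{T^{\pi'}>t}}
\]
is finite, and \emph{strongly tail optimal} if this quantity equals $1$ \cite{wz,ys,split}.

\subsection{Brief summary of the existing proof}
\label{sec:existing}

The main theorem on SPLIT \cite[Theorem~4.2]{split} states that $\P{T>t}\sim\P{S>t}$ when job sizes are regularly varying with index $\alpha>1$ and $\rho<\frac{n-1}{n}$. Its proof sorts jobs into three size ranges. Most of the effort goes into showing that, for each $\beta$ and a suitable $C$, a job of size at most $t/C$ stays longer than $t$ with probability $o(t^{-\beta})$. This takes a chain of reductions, ending in a theorem of Resnick and Samorodnitsky~\cite{rs} on truncated random walks. Table~\ref{tab:compare} lists the steps next to their replacements.

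\begin{table}[ht]
\centering\small
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\smallskip
\begin{tabular}{p{0.13\textwidth}|p{0.46\textwidth}|p{0.31\textwidth}}
\hline
 & \textbf{Proof in \cite{split}} & \textbf{This paper}\\
\hline
\textbf{Small jobs} & Potential function (Lemma~4.7); coupling with a server of speed $n-1$ (Lemma~4.9); comparison with a queue with truncated sizes and appeal to \cite{rs} (Appendix~C) & Work in one time window, and a Chernoff bound\\
\hline
\textbf{Large jobs} & Time-average analysis of the periods in which a large job is present (Lemma~4.11) & Finiteness of two random variables\\
\hline
\textbf{Combining} & Three size ranges, bounded separately & One dominated sum\\
\hline
\end{tabular}
\end{table}

\subsection{Intuition behind our approach}
\label{sec:intuition}

The $o(t^{-\beta})$ estimate is more than the theorem needs. Jobs of size about $t/2^i$ outnumber jobs larger than $t$ by a factor that is only geometric in $i$. It is therefore enough that such a job stays longer than $t$ with a probability that tends to zero for each fixed $i$, at no particular rate, and that decays fast in $i$, uniformly in $t$.

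The first property holds because a very large job is the next one that the LJF server fetches. The second is a \emph{light-tailed} statement. Measure time and work in units of the size of a given job. The work that can delay this job then comes in pieces of size at most one, and arrives more slowly than the SRPT servers can remove it. A Chernoff bound applies, and its constants do not depend on the unit.

\subsection{Contributions}

\begin{itemize}
\item We reprove \cite[Theorem~4.2]{split} under its original hypotheses, from first principles. (Section~\ref{sec:split})
\item We show that for $\rho<\frac{n-1}{n}$ and any job size distribution, the ratio of a job's response time to its size under SPLIT has an exponential tail, uniformly in the size. (Lemma~\ref{lem:small})
\item At the same loads, the proof extends to finite-mean job sizes that are long-tailed and dominatedly varying. It also recovers the result of \cite{split} that SRPT-$n$ is weakly tail optimal for regularly varying sizes with $\alpha>1$ and $\rho<1$. (Section~\ref{sec:discussion})
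\end{itemize}

\section{Prior Work}

We discuss the results on SPLIT first, and then the sources of the techniques we use.

\subsection{Tail-optimal multi-server scheduling}

The policy and the theorem are due to \cite{split}. So is the observation behind our Lemma~\ref{lem:large}: when nothing larger is around, a large job waits only for the job currently on the LJF server. We use a qualitative form of it. The same paper also analyzes two threshold policies, which we do not treat.

The follow-up~\cite{dyna} attains strong tail optimality at loads $\frac{n-1}{n}\le\rho<1$ with a different policy, DynaSPLIT. Its analysis keeps the three size ranges of \cite{split} and applies concentration bounds to the work that interferes with a small job. We know of no proof of the SPLIT theorem other than the original one.

\subsection{Techniques for tail analysis}

\paragraph{Single-server techniques.}
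Deducing the tail of $T$ from the response time of a job of given size is an established method. N\'u\~nez-Queija~\cite{nq} does so through conditional moments; see also Guillemin, Robert and Zwart~\cite{grz} and Scully et al.~\cite{soap}. Our dominated sum is an instance of this method, and resembles the usual proof of Breiman's lemma~\cite{breiman}. The small-job argument of \cite{split} follows instead the analysis of SRPT by Nuyens, Wierman and Zwart~\cite{nwz}. Looking backward in time to bound a backlog, and controlling it by exponential moments, are classical ideas of Loynes~\cite{loynes} and Kingman~\cite{kingman}.

\paragraph{Multi-server techniques.}
Our time window starts at the last moment at which few short jobs were present. This device comes from the few-jobs and many-jobs intervals of Grosof, Scully and Harchol-Balter~\cite{gsh}, which \cite{split} also uses. Both papers use it to compare the system with a single fast server. We use it to compare service directly with arrivals, which removes the need for a second system.

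\section{Problem Setting and Notation}

\paragraph{System model.}
There are $n\ge2$ servers of unit speed. Arrivals are Poisson with rate $\lambda$, and job sizes are i.i.d.\ copies of a positive random variable $S$ with finite mean. Sizes are known on arrival, and preemption loses no work. Set
\[
r:=\lambda\E{S},\qquad \rho:=r/n,\qquad k:=n-1,\qquad \Fb(t):=\P{S>t}.
\]
The condition $\rho<\frac{n-1}{n}$ is the same as $r<k$.

\paragraph{Heavy-tailed job sizes.}
We call $S$ \emph{regularly varying with index $\alpha$} if $\Fb(ct)/\Fb(t)\to c^{-\alpha}$ as $t\to\infty$, for every $c>0$. In that case there is a constant $D<\infty$ such that
\begin{equation}
\Fb(t/2)\le D\,\Fb(t)\qquad\text{for all }t>0,
\label{eq:doubling}
\end{equation}
because the ratio $\Fb(t/2)/\Fb(t)$ converges as $t\to\infty$ and is at most $1/\Fb(t_0)$ on any interval $(0,t_0]$.

\paragraph{Steady state and the tagged job.}
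As in \cite{split}, the queue is in steady state. In particular, almost surely it holds finitely many jobs at time $0$ and was empty at some earlier time. We add a \emph{tagged job} of size $x$ at time $0$ and write $T_x$ for its response time. The other, \emph{untagged}, jobs arrive as a Poisson process on the whole time axis. Neither these arrivals nor the history before time $0$ depends on $x$. Since Poisson arrivals see time averages, the steady-state response time $T$ satisfies
\[
\P{T>t}=\int\P{T_x>t}\,\P{S\in dx}.
\]

\section{SPLIT}
\label{sec:split}

This section contains the entire proof. We derive the theorem from two bounds in Section~\ref{sec:main}, and prove the bounds in Sections~\ref{sec:small} and~\ref{sec:large}.

\subsection{Policy definition}

\begin{definition}[SPLIT \cite{split}]
One server is the \emph{LJF server}. Whenever it is free and the system is nonempty, it takes a job of largest original size, possibly from another server, and runs that job to completion. The other $k$ servers are the \emph{SRPT servers}. Among the jobs not on the LJF server, they run the $k$ of smallest remaining size, or all of them if there are fewer than $k$. Ties may be broken by any rule.
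\end{definition}

\subsection{Main theorem and proof}
\label{sec:main}

\begin{theorem}[{\cite[Theorem~4.2]{split}}]
\label{thm:main}
Let $S$ be regularly varying with index $\alpha>1$, and let $\rho<\frac{n-1}{n}$. Under SPLIT,
\[
\lim_{t\to\infty}\frac{\P{T>t}}{\P{S>t}}=1 .
\]
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:small} and~\ref{lem:large} below provide constants $K,\gamma>0$ and finite random variables $R,M$, none depending on $x$, such that for all $x,t,c>0$,
\begin{align}
\P{T_x>t}&\le Ke^{-\gamma t/x},\label{eq:small}\\
\P{T_x>x+c}&\le\P{M\ge x}+\P{R>c}.\label{eq:large}
\end{align}

Fix $\varepsilon>0$. Divide the sizes in $(0,t]$ into the bands $I_i:=(t/2^{i+1},\,t/2^i]$ for $i\ge0$, and let
\[
q_i(t):=\sup_{x\in I_i}\P{T_x>(1+\varepsilon)t}.
\]
By \eqref{eq:doubling}, $\P{S\in I_i}\le D^{i+1}\Fb(t)$. Conditioning on the size of the tagged job therefore gives
\begin{equation}
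\frac{\P{T>(1+\varepsilon)t}}{\Fb(t)}\le1+\sum_{i\ge0}D^{i+1}q_i(t).
\label{eq:sum}
\end{equation}
By \eqref{eq:large}, for each fixed $i$,
\[
q_i(t)\le\P{M>t/2^{i+1}}+\P{R>\varepsilon t}\longrightarrow0\qquad\text{as }t\to\infty.
\]
By \eqref{eq:small}, $q_i(t)\le Ke^{-\gamma2^i}$ for all $t$, and $\sum_iD^{i+1}e^{-\gamma2^i}<\infty$. So the sum in \eqref{eq:sum} tends to $0$ by dominated convergence. Since $\Fb(t)/\Fb((1+\varepsilon)t)\to(1+\varepsilon)^\alpha$, we obtain
\[
\limsup_{t\to\infty}\frac{\P{T>t}}{\Fb(t)}\le(1+\varepsilon)^\alpha.
\]
Now let $\varepsilon\downarrow0$. The matching lower bound holds because $T\ge S$.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}, SPLIT is strongly tail optimal.
\end{corollary}

\begin{proof}
Every policy $\pi'$ has $\P{T^{\pi'}>t}\ge\Fb(t)$.
\end{proof}

\subsection{Proof of the bound for small jobs}
\label{sec:small}

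The next lemma holds for every size $x$, and is informative when $x$ is small compared with $t$. It makes no assumption on the tail of $S$.

\begin{lemma}
\label{lem:small}
Suppose $r<k$, and set
\[
\theta:=\ln(k/r),\qquad\gamma:=k\theta-(k-r),\qquad K:=\frac{e^{3k\theta}}{1-e^{-\gamma}}.
\]
Then $\gamma>0$, and under SPLIT, $\P{T_x>t}\le Ke^{-\gamma t/x}$ for all $x,t>0$.
\end{lemma}

\begin{proof}
We have $\gamma>0$ because $\ln z>1-1/z$ for $z=k/r>1$. Fix $y>x$. For $j\ge1$, let $A_j$ be the total size of the untagged jobs of size less than $y$ that arrive in $[t-jy,\,t]$.

\medskip
\noindent\textbf{Counting work.}
We first show that
\begin{equation}
T_x>t\quad\Longrightarrow\quad A_j\ge k(j-3)y\ \text{ for some integer }j\ge t/y.
\label{eq:window}
\end{equation}
Assume $T_x>t$. Call a job in the system \emph{short} if it is not on the LJF server and its remaining size is less than $y$. Let
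\[
\tau:=\sup\{s<0:\text{fewer than $k$ jobs are short at time }s\},
\]
which is finite because the system was once empty. Call an untagged job \emph{relevant} if
\begin{itemize}
\item[(a)] it arrived before $\tau$ and is short at time $\tau$, or
\item[(b)] it arrives in $[\tau,t]$ with size less than $y$.
\end{itemize}
A job of type (a) was already short just before $\tau$, since remaining sizes are continuous and the LJF server never returns a job. By the choice of $\tau$, there are fewer than $k$ such jobs.

We claim that \emph{at every time in $(\tau,t)$ at which the tagged job is not in service, all $k$ SRPT servers work on relevant jobs.} All $k$ are busy at such a time: before $0$ there are at least $k$ short jobs, and after $0$ the tagged job is waiting. Now take an untagged job that is not relevant, and follow it for as long as it is not on the LJF server. Its remaining size is at least $y$ at time $\tau$, or at its arrival if that is later. During $(\tau,0)$ it receives no service, because $k$ short jobs are ahead of it. So at time $0$, or at its arrival if that is later, its remaining size strictly exceeds that of the tagged job. While this is the case, it is served only when the tagged job is also served, so the gap never shrinks. Hence it is never served while the tagged job waits, which proves the claim.

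The tagged job is in service for less than $y$ time units in total. Comparing the service given to relevant jobs with the work they bring,
\[
k\,(t-\tau-y)\ \le\ ky+(\text{total size of the jobs of type (b)}).
\]
Take $j:=\lceil(t-\tau)/y\rceil\ge t/y$. The jobs of type (b) are all counted in $A_j$, and $t-\tau\ge(j-1)y$. This gives \eqref{eq:window}.

\medskip
\noindent\textbf{Chernoff bound.}
By convexity, $e^{\theta u}-1\le(e^\theta-1)u$ for $u\in[0,1]$. Since $A_j$ is compound Poisson,
\[
\E{e^{\theta A_j/y}}
=\exp\Bigl(\lambda jy\,\E{(e^{\theta S/y}-1)\mathbf 1\{S<y\}}\Bigr)
\le e^{jr(e^\theta-1)}=e^{j(k-r)}.
\]
By \eqref{eq:window}, a union bound, and Markov's inequality,
\[
\P{T_x>t}\le\sum_{j\ge t/y}e^{j(k-r)-\theta k(j-3)}
=e^{3k\theta}\sum_{j\ge t/y}e^{-\gamma j}\le Ke^{-\gamma t/y}.
\]
Letting $y\downarrow x$ finishes the proof.
\end{proof}

\subsection{Proof of the bound for large jobs}
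\label{sec:large}

\begin{lemma}
\label{lem:large}
Under SPLIT in steady state, there are almost surely finite random variables $R$ and $M$, not depending on $x$, such that $T_x\le x+R$ whenever $x>M$. In particular, \eqref{eq:large} holds.
\end{lemma}

\begin{proof}
Let $R$ be the remaining size of the job that the tagged job finds on the LJF server. Let $M$ be the largest original size among the finitely many untagged jobs that are present at time $0$ or arrive in $[0,R]$. Each is $0$ if there is no such job, and neither depends on $x$.

The LJF server is free at time $R$. If $x>M$ and the tagged job has not left by then, it is the largest job present. The LJF server takes it and completes it by time $R+x$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

The proof uses little about either the job size distribution or the policy. We record one consequence of each fact.

\subsection{Job size distributions}

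A distribution with unbounded support is \emph{dominatedly varying} if it satisfies \eqref{eq:doubling}, and \emph{long-tailed} if $\Fb(t+c)/\Fb(t)\to1$ for every fixed $c$. Regularly varying distributions have both properties, including those of index $1$.

\begin{corollary}
Let $S$ have finite mean and be long-tailed and dominatedly varying, and let $\rho<\frac{n-1}{n}$. Under SPLIT, $\P{T>t}\sim\P{S>t}$.
\end{corollary}

\begin{proof}
Repeat the proof of Theorem~\ref{thm:main} with a constant $c>0$ in place of $\varepsilon t$. Long-tailedness and the same domination give
\[
\limsup_{t\to\infty}\frac{\P{T>t}}{\Fb(t)}
=\limsup_{t\to\infty}\frac{\P{T>t+c}}{\Fb(t)}
\le1+\sum_{i\ge0}D^{i+1}\min\bigl\{Ke^{-\gamma2^i},\,\P{R>c}\bigr\}.
\]
The sum tends to $0$ as $c\to\infty$, again by dominated convergence, and $T\ge S$ gives the lower bound.
\end{proof}

\subsection{Weak tail optimality of SRPT-$n$}

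The policy SRPT-$n$ runs SRPT on all $n$ servers. The following bound recovers \cite[Theorem~A.1]{split}.

\begin{corollary}
Let $S$ have finite mean and be dominatedly varying, and let $\rho<1$. Under SRPT-$n$, there is a constant $C$ such that $\P{T>t}\le C\,\P{S>t}$ for all $t>0$. Hence SRPT-$n$ is weakly tail optimal.
\end{corollary}

\begin{proof}
The proof of Lemma~\ref{lem:small} never requires the LJF server to take a job. It therefore applies to SRPT-$n$ with $k=n$, and $r<n$ by assumption. With the resulting $K$ and $\gamma$, the bound \eqref{eq:sum} for $\varepsilon=0$ shows that $C=1+K\sum_{i\ge0}D^{i+1}e^{-\gamma2^i}$ works.
\end{proof}

\section{Conclusion}

For regularly varying job sizes with $\alpha>1$ and load $\rho<\frac{n-1}{n}$, the strong tail optimality of SPLIT follows from two elementary facts. The SRPT servers give every job an exponential tail on the scale of its own size, and the LJF server gives a very large job a delay that does not grow with its size. The distribution's tail enters only when these are combined.

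Our argument needs the margin $k-r$ to be a positive constant, since $\gamma\to0$ as $r\uparrow k$. DynaSPLIT~\cite{dyna} operates with a margin that shrinks as the largest job grows, and it would be interesting to know whether its analysis can be shortened in a similar way.

\end{document}
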